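# The innovation distribution in nonparametric autoregression with a possible unit root – root-$n$ estimation and change point testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heteroscedastic nonparametric autoregression under a non-explosion condition that admits stationary, nearly integrated, null recurrent and transient series. We construct a sequential estimator of the innovation distribution and prove a root-$n$ expansion that is uniform over this class, provided the autoregression and scale functions are Hölder continuous with exponent $\beta>1/2$. The limit is Gaussian and does not depend on the dynamics. The resulting Kolmogorov-Smirnov change point test has uniformly exact asymptotic level. For smooth innovation densities it detects every change of larger order than $n^{-1/2}$. The exponent $1/2$ is sharp for estimation: below it no estimator converges faster than $n^{-3\beta/(4\beta+1)}$, although $\beta>1/4$ suffices for stationary series. The proofs use a decoupling inequality for Markov chains in place of mixing conditions.

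Running title: Innovation distributions without stationarity

## 1 Introduction

Suppose that a time series follows an autoregression with unknown conditional mean and variance functions, and that we do not know whether it is stationary. We want to estimate the innovation distribution and to test whether it changes over time.

For stationary series both problems are treated with empirical processes of residuals; see Bai (1994) and Koul (1996) for parametric models and Müller, Schick & Wefelmeyer (2009) for nonparametric autoregression. Independent regression data were considered by Akritas & Van Keilegom (2001) and Neumeyer & Van Keilegom (2009). The work closest to ours is Selk & Neumeyer (2013). They expand the sequential residual process in a heteroscedastic nonparametric autoregression and derive a change point test. Their consistency theorem dispenses with stationarity, but it retains mixing, and their null theory needs both.

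Unit roots have been studied in linear models. Ling (1998) and Lee & Wei (1999) found non-Gaussian limits of the residual process, and Engler & Nielsen (2009) showed that fitting an intercept restores a Gaussian limit for the non-sequential process. Mikusheva (2007) explains why inference should be uniform in the degree of persistence. In nonparametric null recurrent models there is a theory of curve estimation; see Karlsen & Tjøstheim (2001) and Wang & Phillips (2009). We know of no root-$n$ result for the innovation distribution in such autoregressions, however smooth the curves.

There are two obstacles. First, a random walk spreads over an interval of length $\sqrt n$, so a smoother with bandwidth $h$ fits about $\sqrt n/h$ parameters. One cannot expect its mean squared error to be $o(n^{-1/2})$, as residual expansions require. Discarding the data outside a short interval destroys the consistency of the test (Remark 4.3). Second, the time spent in a region remains random in the limit and depends on the innovations observed there. The usual justification of sample splitting along one trajectory relies on weak dependence (Kallus & Uehara (2019), Ballinari & Wehrli (2024)) and is not available.

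We construct an estimator that nevertheless has the same first order expansion as in the stationary theory, uniformly up to and including the unit root. We derive a change point test with the parametric detection rate, and we show that the smoothness threshold for root-$n$ estimation is $1/2$.

The bias correction is a Taylor expansion whose increments are estimated from different subsamples. For independent data this device appears in Koltchinskii & Li (2023); see also Robins, Li, Tchetgen & van der Vaart (2008) and Newey & Robins (2018). Two further ingredients make it work without ergodicity. After one transition is omitted, the joint law of past and future is dominated by a polynomial multiple of a product law. This plays the role of the max-information bound of Dwork et al. (2015). In addition, the observations are weighted so that the coefficient of each noise term does not depend on the rest of its own time block.

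Section 2 defines the procedures. Sections 3 and 4 give the results under the null hypothesis and under alternatives, and section 5 gives the lower bound. Section 6 concludes. The proofs are in the appendix.

## 2 Model, hypotheses and test statistic

We observe $X_0,\dots,X_n$ from the following model.

**(AR)** $X_j=m(X_{j-1})+\sigma(X_{j-1})\varepsilon_j$, where $X_0,\varepsilon_1,\dots,\varepsilon_n$ are independent, $E\varepsilon_j=0$ and $E\varepsilon_j^2=1$.

The hypotheses are
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\sim F,\qquad H_1:\ \varepsilon_j\sim F\ \ (j\le n\theta_0),\quad \varepsilon_j\sim\tilde F\neq F\ \ (j>n\theta_0),$$
with $F$, $\tilde F$ and $\theta_0\in(0,1)$ unknown. The estimator uses integers $\ell,M,r$, bandwidths $h,a$ and a kernel $K$, all specified in section 3.

**Blocks and batches.** Let $J_b=\{j\le n:(b-1)\ell<j<b\ell\}$ for $b=1,\dots,B=\lceil n/\ell\rceil$. The multiples of $\ell$ belong to no block. Assign to the blocks independent *folds* $\nu_b$, uniform on $\{0,\dots,r\}$ and independent of the data.

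For $j\in J_b$ let $c_j=\lfloor X_{j-1}/h\rfloor$ be its *cell*, and define its *label* by
$$\lambda_j=\big(c_j,\ \lceil \#\{i\in J_b:i\le j,\ c_i=c_j\}/M\rceil\big).$$
Thus the visits of a block to a cell are divided into consecutive *batches* of size $M$, of which the last may be incomplete. Put $\tau_b(\lambda)=\#\{i\in J_b:\lambda_i=\lambda\}/M\in[0,1]$.

**Local moments.** For $i,j\in J_b$ and $\nu=0,\dots,r$ let
$$\omega_i=\frac1M\prod_{b'<b,\ \nu_{b'}=\nu_b}\big(1-\tau_{b'}(\lambda_i)\big),\qquad \mathcal N_{j\nu}=\bigcup_{b'<b,\ \nu_{b'}=\nu}\{i'\in J_{b'}:\lambda_{i'}=\lambda_j\},$$
and
$$v_{j\nu}=\sum_{i\in\mathcal N_{j\nu}}\omega_i=1-\prod_{b'<b,\ \nu_{b'}=\nu}\big(1-\tau_{b'}(\lambda_j)\big),\qquad \hat\vartheta_{j\nu}=\frac1{v_{j\nu}}\sum_{i\in\mathcal N_{j\nu}}\omega_i\,(X_i,X_i^2).\tag{2.1}$$
Here and below $0/0=0$. Each $\hat\vartheta_{j\nu}$ estimates the first two conditional moments of $X_j$. Observation $j$ receives the weight
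$$w_j=I\{v_{j0}=1\}\prod_{\nu=1}^r v_{j\nu}\in[0,1].$$
We set $w_j=0$ for multiples of $\ell$, and $W_k=\sum_{j\le k}w_j$.

**Corrected residuals.** Let $e(x,\vartheta)=(x-\vartheta_1)/(\vartheta_2-\vartheta_1^2)^{1/2}$. For a smooth function $g$ put $G_j(\vartheta)=g(e(X_j,\vartheta))$. If $w_j>0$, we estimate $g(\varepsilon_j)$ by
$$\hat g_j=\sum_{S\subset\{1,\dots,r\}}\gamma_S\,D^{|S|}G_j(\hat\vartheta_{j0})\big[\hat\vartheta_{j\nu}-\hat\vartheta_{j0}:\nu\in S\big],\qquad \gamma_S=\frac{(r-|S|)!}{r!},\tag{2.2}$$
where $D^q$ is the $q$-th derivative as a symmetric multilinear form. The term $S=\emptyset$ is $g$ evaluated at the ordinary residual $\hat\varepsilon_j=e(X_j,\hat\vartheta_{j0})$. Write $\Sigma_k(g)=\sum_{j\le k}w_j\hat g_j$, componentwise for vector valued $g$.

**Estimator and test.** Let
$$g_t(x)=\int_{-\infty}^{(t-x)/a}K(u)\,du,\qquad \phi_t(x)=-g_t'(x)\,(1,x/2),\qquad \psi(x)=(x,x^2-1).$$
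With $\hat\mu(t)=\Sigma_n(\phi_t)/W_n$ we define
$$\hat F_k(t)=\frac{\Sigma_k(g_t)+\langle\hat\mu(t),\Sigma_k(\psi)\rangle}{W_k},\qquad \hat T_n(s,t)=\frac{W_{\lfloor ns\rfloor}}{\sqrt n}\big(\hat F_{\lfloor ns\rfloor}(t)-\hat F_n(t)\big).\tag{2.3}$$
The second term in $\hat F_k$ removes a random shift in location and scale. To first order, this shift contains the whole effect of the dynamics.

Let $\mathbb G$ be a completely tucked Brownian sheet, that is, a centered Gaussian process with covariance $(s\wedge s'-ss')(u\wedge u'-uu')$, independent of everything else. Let $\check F$ be $\hat F_n$ truncated to $[0,1]$, and put
$$\hat{\mathbb G}(s,t)=\mathbb G(s,\check F(t))-\int_{-\log n}^{\log n}\langle\hat\mu(t),(1,2y)\rangle\,\mathbb G(s,\check F(y))\,dy .$$
For $\alpha\in(0,1)$ let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|\hat{\mathbb G}\|_\infty$ given the data and the folds. The test rejects $H_0$ if $\|\hat T_n\|_\infty>\hat c_\alpha$.

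## 3 Asymptotic results under the null hypothesis

The functions $m,\sigma,F,\tilde F$ and the law of $X_0$ may depend on $n$. The constants $\beta\in(0,1]$, $L\ge1$, $L_q$, $\kappa$, $r$ and the kernel may not. Hence all remainder bounds are uniform over the models that satisfy the following assumptions.

**(K)** $K$ is infinitely differentiable with support in $[-1,1]$, $\int K=1$, and $\int u^qK(u)\,du=0$ for $q=1,\dots,r$.

**(C)** We have $0<\kappa\le1/20$, $r\ge1/\kappa$, and
$$\ell=\lceil n^{1-\kappa}\rceil,\qquad M=\lceil n^{10\kappa}\rceil,\qquad a=n^{-\kappa},\qquad h^\beta=n^{-1/4-2\kappa}.$$

**(F)** The innovations have densities that are Lipschitz with constant $L$, and $E|\varepsilon_j|^q\le L_q$ for all $q\in\mathbb N$.

*Remark: Such a density satisfies $f(t)^2\le L\,P(|\varepsilon|\ge|t|-1)$. So it is bounded by $\sqrt L$ and decays faster than any power.*

**(M)** We have $\sigma\ge1/L$, and $|m(x)-m(y)|+|\sigma(x)-\sigma(y)|\le L|x-y|^\beta$ for $|x-y|\le1$.

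**(X)** One of the following holds.

- **(X1)** For all $x$, $m(x)^2\le(1+L/n)x^2+L$ and $\sigma(x)\le L$. Further $EX_0^2\le Ln$ and $h\ge n^{-1/2+12\kappa}$.
- **(X2)** For all $j$, $E|X_j|\le L$. Further $h\ge n^{-1+12\kappa}$.

*Remark: For small $\kappa$ the condition on $h$ holds in (X1) if $\beta>1/2$, and in (X2) if $\beta>1/4$.*

**(F')** The innovation densities have an $r$-th derivative bounded by $L$. This is assumed only where stated.

The main case is (X1). For suitable $L$ it contains the linear models $m(x)=\varrho x$ with $|\varrho|\le1+c/n$, and the models that have a unit root outside a compact set and any Hölder shape inside. It also contains $m(x)=x+cx/(1+x^2)$ with $\sigma=1$, which is positive recurrent, null recurrent or transient depending on $c$. Case (X2) covers stationary models with unbounded $\sigma$, such as ARCH.

Let $F^a(t)=\int F(t-au)K(u)\,du$ and
$$\Psi_t(x)=I\{x\le t\}-F(t)+f(t)x+\tfrac12tf(t)(x^2-1).$$

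**Theorem 3.1.** *Assume (AR), (K), (C), (F), (M), (X) and $H_0$. Then*
$$\max_{k\le n}\ \sup_{t\in\mathbb R}\Big|W_k\big(\hat F_k(t)-F^a(t)\big)-\sum_{j=1}^k\Psi_t(\varepsilon_j)\Big|=O_P\big(n^{1/2-\kappa/11}\big),$$
*and $\max_{k\le n}|W_k-k|=O_P(n^{1-\kappa/5})$. Under (F') one may replace $F^a$ by $F$.*

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 and (F') we have $\|\hat F_n-F\|_\infty=O_P(n^{-1/2})$. If $F$ is fixed, then $\sqrt n(\hat F_n-F)$ converges weakly to the centered Gaussian process with covariance $E[\Psi_t(\varepsilon_1)\Psi_{t'}(\varepsilon_1)]$.*

**Remark 3.3.** For $k=n$ the leading term is the one that Selk & Neumeyer (2013) obtain for stationary, exponentially mixing series with four times differentiable $m$ and $\sigma$. So a unit root causes no first order loss. Our moment assumption is stronger than theirs, and they do not need (F').

Assumption (X) is used only to show that the observable event
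$$\Omega_n=\Big\{\max_{j\le n}|X_j|\le n^2,\ \ n-W_n\le n^{1-\kappa/5}\Big\}$$
has probability tending to one. The results hold for any dynamics with this property. ∎

For a function $x$ on $[0,1]^2$ define, whenever the integral exists,
$$(\Gamma_Fx)(s,t)=x(s,F(t))-f(t)\int(1+ty)\,x(s,F(y))\,dy.$$

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, suppose that the innovation density equals a fixed $f$ or converges uniformly to it. Then $\hat T_n$ converges weakly to $\Gamma_F\mathbb G$ in $\ell^\infty([0,1]\times\mathbb R)$.*

**Corollary 3.5.** *Uniformly over all models that satisfy the assumptions of Theorem 3.1, $P(\|\hat T_n\|_\infty>\hat c_\alpha)\to\alpha$.*

**Remark 3.6.** The limit depends on $F$, but not on $m$ or $\sigma$. Simulation can be avoided by using
$$\sup_s\inf_{u\in\mathbb R^2}\sup_t|\hat T_n(s,t)-\langle u,\hat\mu(t)\rangle|.$$
By Lemma B.4, under $H_0$ this is at most the classical statistic of the true innovations plus $o_P(1)$. The quantiles of $\|\mathbb G\|_\infty$ (Picard (1985)) therefore give an asymptotically conservative test. ∎

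## 4 Asymptotic results under fixed and local alternatives

Let $\theta_0$ be fixed and $\rho=\|F-\tilde F\|_\infty$. Define $\tilde F^a$ in the same way as $F^a$.

**Theorem 4.1.** *Assume (AR), (K), (C), (F), (M), (X) and $H_1$. Then, uniformly in $s$ and $t$,*
$$\hat T_n(s,t)=\sqrt n\,(s\wedge\theta_0-s\theta_0)\big(F^a(t)-\tilde F^a(t)\big)+O_P(1)+o_P(\sqrt n\rho).$$
*Moreover $\hat c_\alpha=O_P(1)$.*

**Corollary 4.2.** *Under the assumptions of Theorem 4.1 the test is consistent against fixed $F\ne\tilde F$. Under (F') its power tends to one whenever $\sqrt n\rho\to\infty$.*

This rate cannot be improved even if the innovations are observed. Indeed, if $\tilde F=(1-\delta_n)F+\delta_nG$ with $\chi^2(G,F)<\infty$ and $\sqrt n\delta_n\to0$, then the total variation distance between the two hypotheses tends to zero.

**Remark 4.3.** The weighted statistic of Selk & Neumeyer (2013) uses only transitions that start in an interval of polylogarithmic length around the origin. No such test is consistent for a random walk started at zero.

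To see this, let $A$ be the event that the walk stays on one side of the interval from time $\lfloor n\theta_0\rfloor$ on. On $A$ the decision depends only on the data before the change. By Donsker's theorem, the conditional probabilities of $A$ given these data differ by $o_P(1)$ between $H_0$ and a fixed $H_1$, and $P(A)\to(2/\pi)\arcsin\sqrt{\theta_0}$. For $\theta_0=1/2$, a test of asymptotic level $\alpha$ thus has asymptotic power at most $\alpha+1/2$. ∎

## 5 The smoothness threshold

**Theorem 5.1.** *Let $0<\beta<1/2$, let $r$ be given, and let $L$ and the $L_q$ be sufficiently large. Let $\mathcal P_n$ be the class of models (AR) that satisfy $H_0$, (F), (F') and (M), and in which $X_0=0$, $m(x)=x$ and $\sigma\le L$. There is $c>0$ such that, for large $n$ and every possibly randomized estimator $F_n^*$,*
$$\sup_{P\in\mathcal P_n}P\big(\|F_n^*-F\|_\infty\ge c\,n^{-3\beta/(4\beta+1)}\big)\ge\tfrac14 .$$

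**Remark 5.2.** The exponent $3\beta/(4\beta+1)$ is less than $1/2$. So, for the dynamics in (X1) and sufficiently smooth innovation densities, root-$n$ estimation is possible if $\beta>1/2$ and impossible if $\beta<1/2$.

The reason for the difference from (X2) is that a random walk has about $n^{3/2}h$ pairs of states within distance $h$, compared with $n^2h$ for a stationary series. Hiding a rough nuisance function in the noise is a known method for lower bounds in variance estimation; see Shen, Gao, Witten & Han (2020). In our setting the nuisance function also determines the design. ∎

## 6 Concluding remarks and outlook

Root-$n$ inference on the innovation distribution of a nonparametric autoregression requires neither stationarity nor mixing. One procedure covers the range from independent data to unit roots, with no preliminary test of persistence.

Several questions remain open. We have not settled the case $\beta=1/2$ or the exact rate below it. Theorem 5.1 concerns estimation, and it does not show that $\beta>1/2$ is necessary for detecting a change. The tuning parameters and moment conditions were chosen to keep the proofs short, and small sample performance has not been studied. Autoregressions of higher order would call for a local polynomial version of (2.1).

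## A Proofs: main results

The letter $C$ denotes constants that depend only on those in the assumptions. "Predictable" refers to $\mathcal F_j=\sigma(X_0,\dots,X_j)$. Let $\zeta_j=\psi(\varepsilon_j)$, which is centered under both hypotheses. Let $\bar F=n^{-1}\sum_jF_{\varepsilon_j}$, with density $\bar f$. Under $H_0$ we set $\rho=0$.

For deterministic $u$ we write $U\prec u$, or $U=O_\prec(u)$, if for all $\delta,p>0$ and all $n\ge n_0(\delta,p)$
$$P(|U|>n^\delta u,\ \Omega_n)\le n^{-p}.$$
In this definition the folds are held fixed, and $n_0$ does not depend on the model, the folds or any index of $U$. Such bounds can be multiplied, and they can be summed or maximized over polynomially many indices. By (F), $\max_j|\varepsilon_j|\prec1$.

### A.1 Proofs for results under the null hypothesis

**Proof of Theorem 3.1.** Lemma B.2 gives $P(\Omega_n)\to1$. Since $0\le k-W_k\le n-W_n$, the claim on $W_k$ follows. By Lemma B.1(i), $\max_k|\sum_{j\le k}\zeta_j|\prec\sqrt n$. Inserting part (i) of Lemma B.4 into part (ii) now gives the expansion. Under (F'), Taylor's formula and (K) give $\|F^a-F\|_\infty\le Ca^{r+1}\le C/n$. □

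**Proof of Corollary 3.2.** The functions $f(t)$ and $tf(t)$ are uniformly bounded. The first claim follows from Theorem 3.1 and the inequalities of Dvoretzky-Kiefer-Wolfowitz and Chebyshev. The second holds because $\{\Psi_t\}$ is a Donsker class. □

**Proof of Theorem 3.4.** Write $F_n$ for the innovation distribution, and let
$$\mathbb U_n(s,u)=n^{-1/2}\sum_{j=1}^n(I\{j\le ns\}-s)\big(I\{F_n(\varepsilon_j)\le u\}-u\big).$$
Since $\zeta_j=-\int(1,2y)(I\{\varepsilon_j\le y\}-F_n(y))\,dy$, Theorem 3.1 gives $\hat T_n=\Gamma_{F_n}\mathbb U_n+o_P(1)$.

The process $\mathbb U_n$ is built from independent uniform variables and converges weakly to $\mathbb G$ (Bickel & Wichura (1971)). By Doob's inequality,
$$E\sup_s|\mathbb U_n(s,u)|+E\sup_s|\mathbb G(s,u)|\le C\sqrt{u(1-u)}.\tag{A.1}$$
Together with (F), this shows that the part $|y|>R$ of the integral is uniformly negligible as $R\to\infty$. Moreover $F_n\to F$ and $(1+|t|)(f_n(t)-f(t))\to0$ uniformly. The extended continuous mapping theorem applies to the part $|y|\le R$ and completes the proof. □

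**Proof of Corollary 3.5.** Under either hypothesis Lemma B.4 gives
$$\|\check F-\bar F\|_\infty+\sup_t|\hat\mu(t)-\bar f(t)(1,t/2)|\prec n^{-\kappa/5}.$$
The paths of $\mathbb G$ are Hölder continuous of order $1/4$. Using (A.1) for $|y|>\log n$, we obtain
$$\|\hat{\mathbb G}-\Gamma_{\bar F}\mathbb G\|_\infty=o_P(1).\tag{A.2}$$

Take any sequence of null models. By (F) and the Arzelà-Ascoli theorem, every subsequence has a further subsequence along which the densities converge uniformly to a density $f$ satisfying (F). Along it, the law of $\|\hat T_n\|_\infty$ converges to that of $\|\Gamma_F\mathbb G\|_\infty$. By (A.2) the conditional law of $\|\hat{\mathbb G}\|_\infty$ converges in probability to the same limit.

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution (Tsirelson (1975)). Our limit is nonzero, because for $0<F(t)<1$ the variable $I\{\varepsilon\le t\}$ is not almost surely a quadratic polynomial in $\varepsilon$. Hence the rejection probability tends to $\alpha$. □

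### A.2 Proofs for results under alternatives

**Proof of Theorem 4.1.** Apply Lemma B.4. Its centered sums are $O_P(\sqrt n)$ uniformly in $k$ and $t$, since the innovations are i.i.d. on each side of $k_0=\lfloor n\theta_0\rfloor$. With $k=\lfloor ns\rfloor$, the terms $w_jEg_t(\varepsilon_j)$ contribute
$$n^{-1/2}\big(W_{k\wedge k_0}-W_kW_{k_0}/W_n\big)\big(F^a(t)-\tilde F^a(t)\big)$$
to $\hat T_n(s,t)$. On $\Omega_n$ we have $W_k=k+o(n)$ uniformly, and $\|F^a-\tilde F^a\|_\infty\le C\rho$. This proves the expansion. The bound on $\hat c_\alpha$ follows from (A.1) and (A.2). □

**Proof of Corollary 4.2.** Take $s=\theta_0$ in Theorem 4.1. We have $\|F^a-\tilde F^a\|_\infty\ge\rho-Ca$ in general, and $\|F^a-\tilde F^a\|_\infty\ge\rho-C/n$ under (F'). □

### A.3 Proof of the lower bound

**Proof of Theorem 5.1.** Let $h_0=n^{-3/(8\beta+2)}\le n^{-1/2}$ and $\delta_n=c_0h_0^\beta$, with $c_0>0$ small.

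*Two hypotheses.* At the points of $h_0\mathbb Z$ choose independent uniform angles. Interpolate them at constant speed along the shorter arc to obtain $\Theta(x)$, and put $V=\cos\Theta$. By rotation invariance, $V(x)$ has the same law $\Pi$ for every $x$, with mean $0$ and variance $1/2$. Also $|V(x)-V(y)|\le\pi\min(1,|x-y|/h_0)$. Hence $\sigma=(1+\delta_nV)^{1/2}$ satisfies (M). Let $P_1$ be the law of the data with this $\sigma$ and standard normal innovations, averaged over $V$.

Let $\varphi_v$ be the $N(0,1+\delta_nv)$ density and $f_*=\int\varphi_v\,\Pi(dv)$. Let $P_0$ be the law of the data with $\sigma=1$ and innovation density $f_*$. All models used here belong to $\mathcal P_n$. A Taylor expansion in the variance gives
$$F_*(t)-\Phi(t)=\delta_n^2\,\Phi^{(4)}(t)/16+O(\delta_n^3).\tag{A.3}$$

*Conditional densities.* Let $U_j=X_j-X_{j-1}$. Under $P_1$ the density of $U_j$ given the past is $q_j=\int\varphi_v\,\Pi_j(dv)$, where $\Pi_j$ is the posterior law of $V(X_{j-1})$. This value is determined by two neighbouring angles. They enter the likelihood factor $\varphi_{V(X_{i-1})}(U_i)$ only if $|X_{i-1}-X_{j-1}|\le2h_0$. Put
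$$Q_j=\sum_{i<j}(1+U_i^2)\,I\{|X_{i-1}-X_{j-1}|\le2h_0\}.$$
We have $|\log(\varphi_v/\varphi_0)(u)|\le C\delta_n(1+u^2)$, and the angles are independent under the prior. So the posterior density of the two angles with respect to their prior is at least $\exp(-C\delta_nQ_j)$. Therefore $\|\Pi_j-\Pi\|_{TV}\le C\delta_nQ_j$, and for large $n$
$$|q_j(u)-f_*(u)|=\Big|\int(\varphi_v-\varphi_0)(u)\,(\Pi_j-\Pi)(dv)\Big|\le C\delta_n^2Q_je^{-0.4u^2},\qquad q_j(u)\ge C^{-1}e^{-0.6u^2}.$$
The chain rule and the $\chi^2$ bound on the Kullback-Leibler divergence give
$$KL(P_0,P_1)\le C\delta_n^4\sum_{j\le n}E_0Q_j^2.$$

*Close pairs.* Under $P_0$, reversing the increments shows that $Q_j$ has the law of $\sum_{k<j}(1+U_k^2)I\{|X_k|\le2h_0\}$. The law of $X_k$ is a mixture of normal laws with variances at least $k/2$. Conditioning on $U_k$ for $k\ge2$, and arguing directly for $k=1$, we get
$$E_0\big[(1+U_k^2)^2I\{|X_k|\le4h_0\}\big]\le Ch_0k^{-1/2}.$$
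If $|X_k|$ and $|X_{k'}|$ are both at most $2h_0$, then $|X_{k'}-X_k|\le4h_0$. Independence of the increments therefore gives $E_0Q_j^2\le C(h_0\sqrt n+h_0^2n)\le Ch_0\sqrt n$.

It follows that $KL(P_0,P_1)\le C\delta_n^4h_0n^{3/2}=Cc_0^4$. For small $c_0$, Pinsker's inequality gives $\|P_0-P_1\|_{TV}\le1/2$. Every test between $P_0$ and $P_1$ then has an error probability of at least $1/4$. The claim follows from (A.3), since $\delta_n^2=c_0^2n^{-3\beta/(4\beta+1)}$. □

## B Proofs: auxiliary results

### B.1 Results

In this section we assume (AR), (K), (C), (F), (M) and either $H_0$ or $H_1$. Part (ii) of the first lemma replaces mixing. It allows the coefficients of a martingale to depend on the entire path after the current block.

**Lemma B.1.** *Let $\chi_i=\chi(\varepsilon_i)-E\chi(\varepsilon_i)$, where $|\chi(x)|\le C(1+x^4)$.*

*(i) If the $A_i$ are predictable and $\sum_iA_i^2\prec V$, then $\max_k|\sum_{i\le k}A_i\chi_i|\prec\sqrt V$.*

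*(ii) For $i\in J_b$ let $A_i$ be a function of $(X_0,\dots,X_{i-1})$ and $Z_b=(X_{b\ell},\dots,X_n)$. If $\sum_{i\in J_b}A_i^2\prec V$, then $\sum_{i\in J_b}A_i\chi_i\prec\sqrt V$.*

**Lemma B.2.** *Under (X), $P(\Omega_n)\to1$, where the probability includes the random folds.*

Let $\mathcal G$ be the class of smooth functions with $|g^{(q)}(x)|\le Ca^{-q}(1+x^2)$ for $0\le q\le r+1$. For a suitable $C$ it contains $g_t$ and the components of $\psi$ and $a\phi_t$, for all $t$. Put $\mu_j(g)=-E[g'(\varepsilon_j)(1,\varepsilon_j/2)]$.

**Lemma B.3.** *There are random vectors $d_j\in\mathbb R^2$, not depending on $g$, such that for all $k\le n$ and $g\in\mathcal G$*
$$\Sigma_k(g)=\sum_{j\le k}w_jg(\varepsilon_j)+\sum_{j\le k}\langle d_j,\mu_j(g)\rangle+O_\prec(n^{1/2-\kappa}),\qquad \sum_{j\le k}d_j\prec n^{3/4-2\kappa}.$$

**Lemma B.4.** *(i) We have $\sup_t|\hat\mu(t)-\bar f(t)(1,t/2)|\prec n^{-\kappa/5}$.*

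*(ii) We have*
$$\sup_{k,t}\Big|W_k\hat F_k(t)-\sum_{j\le k}\Big(w_jEg_t(\varepsilon_j)+I\{\varepsilon_j\le t\}-F_{\varepsilon_j}(t)+\langle\hat\mu(t),\zeta_j\rangle\Big)\Big|\prec n^{1/2-\kappa/10}+\rho n^{3/4}.$$

### B.2 Proofs

**Proof of Lemma B.1.** Fix $\delta>0$ and let $A_i'=A_iI\{\sum_{i'\le i}A_{i'}^2\le n^{2\delta}V\}$. By the hypothesis it suffices to treat $A_i'$.

In case (i), Burkholder's inequality gives, for $p\ge2$,
$$E\max_k\Big|\sum_{i\le k}A_i'\chi_i\Big|^p\le C_p(n^{2\delta}V)^{p/2}E\max_i|\chi_i|^p\le C_p'\,n\,(n^{2\delta}V)^{p/2}.$$
So the maximum exceeds $n^{2\delta}\sqrt V$ with probability at most $C_p'n^{1-p\delta}$.

In case (ii) we may assume $b\ell\le n$. If $Z_b$ is replaced by a constant $z$, the coefficients become predictable. The event $E_z$ that the absolute value of the sum then exceeds $n^{2\delta}\sqrt V$ belongs to $\mathcal F_{b\ell-1}$, and $P(E_z)\le C_p'n^{1-p\delta}$ for every $z$.

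Given $\mathcal F_{b\ell-1}$, the variable $X_{b\ell}$ has a density bounded by $L^{3/2}$. Given also $X_{b\ell}=x$, the law $Q_x$ of $Z_b$ depends only on $x$. By Fubini's theorem,
$$P\big(E_{Z_b},\ |X_{b\ell}|\le n^2\big)\le L^{3/2}\int_{-n^2}^{n^2}\!\int P(E_z)\,Q_x(dz)\,dx\le2L^{3/2}C_p'\,n^{3-p\delta}.$$
Since $p$ is arbitrary, both claims follow. □

**Proof of Lemma B.2.** *Step 1: the range.* Under (X1) let $R=n^{1/2+\kappa/4}$. The process $(1+2L^2/n)^{-j}(X_j^2+n)$ is a nonnegative supermartingale, so $P(\max_j|X_j|>R)\le Cn^{-\kappa/2}$.

Under (X2) let $R=n^{\kappa/4}$. The expected number of $j$ with $|X_{j-1}|>R$ is at most $Ln^{1-\kappa/4}$, and $P(\max_j|X_j|>n^2)\le C/n$.

Let $\mathcal C$ be the set of cells that meet $[-R,R]$. In both cases it remains to show that
$$E\sum_b\sum_{j\in J_b,\ c_j\in\mathcal C}(1-w_j)\le Cn^{1-\kappa/4}\log n.\tag{B.1}$$
The lemma then follows from Markov's inequality, since at most $B$ indices belong to no block.

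*Step 2: reduction to occupation numbers.* Let $N_{bc}=\#\{j\in J_b:c_j=c\}$. The incomplete batches contain at most $|\mathcal C|BM\le Cn^{1-3\kappa/4}$ indices, by the condition on $h$.

By (2.1), $w_j=1$ once every fold contains an earlier complete batch with label $\lambda_j$. Given the path, the successive complete batches with a fixed label have independent uniform folds. The expected number of batches needed to meet all folds is at most $(r+1)^2$. In cell $c$, at most $\max_bN_{bc}/M$ labels have a complete batch. Hence the left side of (B.1) is at most
$$Cn^{1-3\kappa/4}+(r+1)^2\sum_{c\in\mathcal C}E\max_bN_{bc}.\tag{B.2}$$

Suppose that, given any $\mathcal F_k$, the expected number of visits to cell $c$ in the next $\ell$ steps is at most $\Lambda_c$. Expanding $N_{bc}^p$ over ordered times and conditioning successively gives Kac's bound $EN_{bc}^p\le p!(1+\Lambda_c)^p$. With $p=\lceil\log n\rceil$ we obtain
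$$E\max_bN_{bc}\le C(1+\Lambda_c)\log n.\tag{B.3}$$
The transition density is bounded, so $\Lambda_c=Ch\ell$ is always admissible. This proves (B.1) under (X2).

*Step 3: occupation numbers under (X1).* For $z\ge0$ put $\Lambda(z)=\sqrt\ell+\ell/(1+z)+\ell z/n$. We claim that
$$E\Big[\sum_{k\le i<(k+\ell)\wedge n}I\big\{\big||m(X_i)|-z\big|\le1\big\}\ \Big|\ \mathcal F_k\Big]\le C\Lambda(z).\tag{B.4}$$
This is trivial for $z<8$. For $z\ge8$ we use a discrete version of Tanaka's formula.

Let $d=\min(\sqrt\ell,z/4)$. Let $u$ vanish on $[z+2,\infty)$, and let $u'$ be zero on $[0,z-2-d]$, decrease linearly to $-1$ at $z-2$, and increase linearly to $0$ at $z+2$. Put $U(x)=u(|x|)$. Then $0\le U\le d/2+2$, the derivative $U'$ is Lipschitz, and almost everywhere
$$U''(x)\ge\tfrac14I\{||x|-z|<2\}-1/d.$$
Since $\sigma\ge1/L$ and the innovation densities are bounded, $E\min(\sigma(x)^2\varepsilon_j^2,1)$ is bounded away from zero. Taylor's formula therefore gives, for some $c_1>0$,
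$$EU(m(x)+\sigma(x)\varepsilon_j)-U(m(x))\ge c_1I\{||m(x)|-z|\le1\}-L^2/(2d).$$

We also have $U(m(x))\ge U(x)-C(1/z+z/n)$. For $|x|\ge z+2$ this holds because $U(x)=0$. For $|x|<z+2$ we have $m(x)^2-x^2\le L+L(z+2)^2/n$, and $v\mapsto u(\sqrt v)$ is nonincreasing with Lipschitz constant $1/z$, because $z-2-d\ge z/2$.

Adding the two inequalities and summing over time bounds the left side of (B.4) by $C(d+\ell/d+\ell z/n)\le C\Lambda(z)$. This proves the claim.

Now let $y=|ch|$. By (F) and $1/L\le\sigma\le L$, the conditional probability that $X_{i+1}$ lies in cell $c$ is at most $Ch(1+||m(X_i)|-y|)^{-3}$. Moreover $\Lambda(z)\le C(1+|z-y|)\Lambda(y)$. Summing (B.4) over the integers $z\ge0$ shows that $\Lambda_c=Ch\Lambda(y)$ is admissible. Consequently
$$\sum_{c\in\mathcal C}(1+\Lambda_c)\le|\mathcal C|+C\big(R\sqrt\ell+\ell\log n+\ell R^2/n\big)\le Cn^{1-\kappa/4},$$
and (B.1) follows from (B.2) and (B.3). □

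**Proof of Lemma B.3.** Put $\Delta=n^{-5\kappa}$. By (C), both $M^{-1/2}$ and $h^\beta$ are at most $\Delta$. All sums over $j$ run over the blocks, and $d_j=0$ for multiples of $\ell$.

*Step 1: standardization.* For fixed $j$, replace every response $X_i$ in (2.1) and (2.2) by
$$Y_{ji}=\frac{X_i-m(X_{j-1})}{\sigma(X_{j-1})}.$$
This transforms $(X_i,X_i^2)$, and hence every $\hat\vartheta_{j\nu}$, by the same invertible affine map. It leaves $e$ unchanged, and by the chain rule it leaves $\hat g_j$ unchanged. We use these coordinates from now on. Then $G_j(\vartheta)=g(e(\varepsilon_j,\vartheta))$, and the true value of $\vartheta$ is $\vartheta^*=(0,1)$.

For $i\in\mathcal N_{j\nu}$, assumption (M) gives $|Y_{ji}-\varepsilon_i|\le Ch^\beta(1+|\varepsilon_i|)$. Hence
$$v_{j\nu}(\hat\vartheta_{j\nu}-\vartheta^*)=\xi_{j\nu}+\eta_{j\nu},\qquad \xi_{j\nu}=\sum_{i\in\mathcal N_{j\nu}}\omega_i\zeta_i\prec\Delta,\qquad\eta_{j\nu}\prec h^\beta.\tag{B.5}$$
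To verify the bound on $\xi_{j\nu}$, fix a label $\lambda$. The coefficients $\omega_iI\{\lambda_i=\lambda\}$ are predictable, and within one fold their squares sum to at most $1/M$. So Lemma B.1(i) applies, and on $\Omega_n$ only polynomially many labels are possible.

*Step 2: recentering.* On the ball of radius $1/4$ around $\vartheta^*$ we have $\sup\|D^qG_j\|\prec a^{-q}$ for $q\le r+1$. If $v_{j0}=1$, let $P_j$ be the Taylor polynomial of degree $r$ of $G_j$ at $\hat\vartheta_{j0}$. Otherwise let $P_j=0$. In the first case $\hat\vartheta_{j0}-\vartheta^*\prec\Delta$, so for $q\le r$
$$D^qP_j(\vartheta^*)-D^qG_j(\vartheta^*)\prec a^{-r-1}\Delta^{r+1-q},\qquad D^qP_j(\vartheta^*)\prec a^{-q}.\tag{B.6}$$

For any polynomial $P$ of degree at most $r$ and any points $z_1,\dots,z_r$, the expression
$$\sum_S\gamma_SD^{|S|}P(\vartheta)[z_\nu-\vartheta:\nu\in S]$$
does not depend on $\vartheta$; it is the classical polar form of $P$. Indeed, in its derivative in direction $u$, the term $D^{|S|+1}P(\vartheta)[u,\ z_\nu-\vartheta:\nu\in S]$ vanishes if $|S|=r$. Otherwise its coefficient is $\gamma_S-\sum_{\nu\notin S}\gamma_{S\cup\{\nu\}}=0$.

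We may thus replace $G_j$ by $P_j$ in (2.2) and move the center to $\vartheta^*$. With $w_{jS}=I\{v_{j0}=1\}\prod_{\nu\in\{1,\dots,r\}\setminus S}v_{j\nu}$ we obtain
$$w_j\hat g_j=\sum_S\gamma_S\,w_{jS}\,D^{|S|}P_j(\vartheta^*)[\xi_{j\nu}+\eta_{j\nu}:\nu\in S].\tag{B.7}$$
If $w_j=0$, both sides vanish. In each term of (B.7), every fold $\nu\ge1$ enters through exactly one factor, either $v_{j\nu}$ or $\xi_{j\nu}+\eta_{j\nu}$.

*Step 3: decoupling.* Fix $\nu\ge1$. Let $C_j\prec c_*$ be random vectors. Suppose that $C_j$ depends only on the pairs $(X_{i-1},X_i)$ with $i$ in the block of $j$ or in blocks outside fold $\nu$. We claim that
$$\sum_{j\le k}\langle C_j,\xi_{j\nu}\rangle\prec c_*\,n^{1/2+3\kappa/2}.\tag{B.8}$$
Changing the order of summation, the left side equals $\sum_{b:\nu_b=\nu}\sum_{i\in J_b}\langle A_i,\zeta_i\rangle$, where
$$A_i=\omega_i\sum_{b'>b}\ \sum_{j\in J_{b'},\ j\le k}I\{\lambda_j=\lambda_i\}\,C_j\qquad(i\in J_b).$$
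Here $\omega_i$ and $\lambda_i$ are predictable. The quantities $\lambda_j$ and $C_j$ are functions of blocks other than $J_b$. The earlier blocks are $\mathcal F_{i-1}$-measurable, and the later ones are functions of $Z_b$. So $A_i$ has the form required in Lemma B.1(ii).

At most $BM$ indices share a label, and $\omega_i\le1/M$. Hence $A_i\prec Bc_*$, and each block contributes $O_\prec(Bc_*\sqrt\ell)$. Summing over at most $B$ blocks proves (B.8).

*Step 4: the terms of (B.7).* Let $|S|\ge2$ and expand by multilinearity. The term that contains only factors $\eta_{j\nu}$ has sum $O_\prec(n(h^\beta/a)^2)=O_\prec(n^{1/2-2\kappa})$. Every other term contains some $\xi_{j\nu}$. Its remaining factors involve only the block of $j$ and the other folds. So (B.8) applies with $c_*=a^{-2}\Delta$, and the sum is $O_\prec(n^{1/2-3\kappa/2})$.

For $|S|\le1$, (B.6) allows us to replace $P_j$ by $G_j$ at a total cost of $O_\prec(n(\Delta/a)^{r+1})=O_\prec(1)$. These terms then become
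$$w_jg(\varepsilon_j)-\langle d_j,\ g'(\varepsilon_j)(1,\varepsilon_j/2)\rangle,\qquad d_j=\frac1r\sum_{\nu=1}^rw_{j\{\nu\}}(\xi_{j\nu}+\eta_{j\nu}).$$
The vector $d_j$ is predictable and $d_j\prec\Delta$. By Lemma B.1(i), replacing $-g'(\varepsilon_j)(1,\varepsilon_j/2)$ by its mean $\mu_j(g)$ costs $O_\prec(\sqrt n\Delta/a)$. This proves the expansion.

Finally, (B.5) and (B.8) give $\sum_{j\le k}d_j\prec nh^\beta+n^{1/2+3\kappa/2}\le2n^{3/4-2\kappa}$. □

**Proof of Lemma B.4.** *Reduction to fixed $t$.* By the chain rule and (B.5), $w_j\hat g_j=\sum_{q\le r}b_{jq}\,g^{(q)}(\hat\varepsilon_j)$ whenever $w_j>0$. Here $b_{jq}\prec1$ and $\hat\varepsilon_j\prec1$, and neither depends on $g$.

Suppose that these residuals and all innovations are smaller than $n^\kappa-1$ in absolute value; the complementary event is negligible in the sense of $\prec$. Then for all $|t|>n^\kappa$ we have $\hat\mu(t)=0$, $W_k\hat F_k(t)=W_kI\{t>0\}$ and $I\{\varepsilon_j\le t\}=I\{t>0\}$. For these $t$ both claims follow from the tail bounds in (F).

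On $|t|\le n^\kappa$, all terms except the indicators have Lipschitz constants $O_\prec(n^C)$ in $t$, and the indicators are monotone. A grid of polynomial size therefore reduces both claims to a fixed $t$ with $|t|\le n^\kappa$.

*(i).* We have $E\phi_t(\varepsilon_j)=\mu_j(g_t)$. For $|x-t|\le a$, assumption (F) gives
$$|f_{\varepsilon_j}(x)-f_{\varepsilon_j}(t)|\le\min\big(La,\ C(1+|t|)^{-2}\big)\le C\sqrt a/(1+|t|).$$
Hence $\mu_j(g_t)=f_{\varepsilon_j}(t)(1,t/2)+O(\sqrt a)$.

Apply Lemma B.3 to the components of $a\phi_t$ and divide by $aW_n$. For $g\in\mathcal G$ the vector $\mu_j(g)$ is $O(1/a)$, and it is constant in $j$ on each side of the change. Using also Lemma B.1(i), we get
$$\hat\mu(t)=\frac1{W_n}\sum_{j\le n}w_j\mu_j(g_t)+O_\prec(n^{-1/4}).\tag{B.9}$$
Since $n-W_n\le n^{1-\kappa/5}$ on $\Omega_n$, claim (i) follows.

*(ii).* Integration by parts shows that the values of $\mu_j(g_t)$ before and after the change differ by at most $\rho\int|\phi_t'|\le C\rho n^{2\kappa}$. By (B.9),
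$$\mu_j(g_t)-\hat\mu(t)\prec n^{-1/4}+\rho n^{2\kappa}.$$
For the two components of $\psi$, the vector $\mu_j$ equals $-(1,0)$ and $-(0,1)$. Lemma B.3 therefore gives
$$\Sigma_k(\psi)=\sum_{j\le k}w_j\zeta_j-\sum_{j\le k}d_j+O_\prec(n^{1/2-\kappa}).$$
Inserting this and the expansion of $\Sigma_k(g_t)$ into (2.3), we obtain
$$W_k\hat F_k(t)=\sum_{j\le k}w_j\big(g_t(\varepsilon_j)+\langle\hat\mu(t),\zeta_j\rangle\big)+\sum_{j\le k}\langle d_j,\mu_j(g_t)-\hat\mu(t)\rangle+O_\prec(n^{1/2-\kappa}).$$
Splitting the second sum at the change shows that it is $O_\prec(n^{1/2-2\kappa}+\rho n^{3/4})$.

The variables $g_t(\varepsilon_j)-I\{\varepsilon_j\le t\}$ are bounded and have variance $O(a)$, and $w_j$ is predictable. By Bernstein's inequality for martingales (Freedman (1975)), their centered weighted sum is $O_\prec(\sqrt{na})$.

Finally, $\sum_j(1-w_j)^2\le n^{1-\kappa/5}$ on $\Omega_n$. By Lemma B.1(i), removing the weights from the sums of $I\{\varepsilon_j\le t\}-F_{\varepsilon_j}(t)$ and of $\zeta_j$ costs $O_\prec(n^{1/2-\kappa/10})$. □
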